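# Where Stein Variational Gradient Descent with Importance Weights Stalls

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\beta$-SVGD flow of Sun and Richtárik multiplies the velocity of Stein Variational Gradient Descent (SVGD) by $(\pi/\rho_t)^\beta$. For $\beta\in(-1,0)$ it makes the Stein Fisher information small in a time independent of the initialization and the dimension. We ask which distribution it has reached by then.

For a strongly log-concave target and a distant start, we find an explicit answer that is not the target. The density forms a shock front, and the front stalls inside the bulk of $\pi$. For a Gaussian target and $\beta=-1/2$, about 22% of the target mass lies beyond it. We prove this first for the constant kernel in one dimension. We then prove it for the Gaussian kernel $e^{-\|x-y\|^2/d}$ in dimension $d$, with capped weights and a start displaced along one coordinate, up to times of order $d$. Consequently there are initializations from which SVGD reaches a given total variation accuracy in dimension-free time, while $\beta$-SVGD needs time $\Omega(d)$.

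The bias of the stalled law vanishes as $\beta\to-\infty$. We show that the exponents $\beta\le-1$ also have initialization-free rates, and we find the sharp power of time.

## 1 Introduction

Bayesian computation requires samples from a density
$$\pi(x)\propto e^{-V(x)},\qquad x\in\mathbb R^d.$$
SVGD (Liu & Wang, 2016) produces them by moving particles along a kernelized gradient of the Kullback-Leibler divergence. With infinitely many particles, the average of the Stein Fisher information $I_{Stein}$ over $[0,T]$ is at most $D_{\rm KL}(\rho_0\mid\pi)/T$.

Sun & Richtárik (2022) removed the initial divergence from this bound. Their $\beta$-SVGD flow multiplies the velocity at $x$ by $(\pi/\rho_t)^\beta(x)$, and it satisfies
$$\frac1T\int_0^TI_{Stein}(\rho_t\mid\pi)\,dt\le\frac1{|\beta|(1+\beta)T},\qquad\beta\in(-1,0).\tag{1}$$
The constant is smallest at $\beta=-1/2$, where the bound is $4/T$.

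Inequality (1) says that the flow slows down after a time of order one, wherever it starts. It does not say where the flow slows down. We ask: *which distribution does $\beta$-SVGD reach in this initialization-free time?*

### 1.1 Summary of contributions

- **The stalled law.** For the constant kernel in dimension one and any $\beta<0$, all starts far to the left lead to nearly the same law $\nu_*$. The convergence is in total variation, at a rate that does not depend on the start. The law $\nu_*$ is explicit and vanishes beyond a finite point (Theorem 1).
- **A dimension-free reduction.** For the Gaussian kernel used in the experiments of Sun & Richtárik, the $d$-dimensional flow follows the constant-kernel flow up to times of order $d$ (Theorem 2).
- **A separation.** Importance weights can turn a dimension-free time to reach $\pi$ in total variation into a time $\Omega(d)$, although (1) holds throughout (Corollary 1).
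- **Exponents $\beta\le-1$.** Remark 1 of Sun & Richtárik asserts that this regime depends heavily on $\rho_0$ and $\pi$. Under their smoothness assumptions we prove a bound independent of $\rho_0$ and $d$. It is $O(T^{-1}\log T)$ for $\beta=-1$ and $O(T^{-2/(1+|\beta|)})$ for $\beta<-1$, and the power of $T$ is sharp (Theorem 3).

### 1.2 Related works

Liu (2017) and Lu et al. (2019) studied the mean-field SVGD equation. Korba et al. (2020) and Salim et al. (2022) proved rates in Stein Fisher information, and Banerjee et al. (2025) did so for finitely many particles. For special kernels, Carrillo et al. (2024) proved exponential decay of the KL divergence, and Chizat et al. (2026) proved local rates in $L^2$. All of these concern the unweighted flow. We know of no earlier description of the law produced by $\beta$-SVGD with $\beta<0$.

It is known that a small Stein discrepancy need not imply closeness to $\pi$ (Gorham & Mackey, 2017), and that a finite-rank kernel matches only finitely many moments (Liu & Wang, 2018). With a constant kernel, SVGD only translates its initial law; see for example Balasubramanian et al. (2026). Our contribution is to identify which of the many nearly stationary laws the weights select. The effect differs from variance collapse (Zhuo et al., 2018; Ba et al., 2022), which is caused by having too few particles.

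Our tools come from scalar conservation laws: entropy solutions (Kružkov, 1970), the Lax formula (Lax, 1957), and source solutions (Liu & Pierre, 1984). Carrillo et al. (2016) reduced a nonlinear drift equation to a homogeneous conservation law by a change of variables, as we do for Theorem 1. Shocks and entropy solutions for Coulomb interactions with power mobility were studied by Carrillo et al. (2022) and by Chodron de Courcel & Elbar (2025).

## 2 Preliminaries

### 2.1 Notation

We identify measures with their densities and write $\mathrm{TV}(\rho,\mu)=\frac12\|\rho-\mu\|_{L^1}$. The kernel $k$ has reproducing kernel Hilbert space $\mathcal H_0$, and $\mathcal H=\mathcal H_0^d$. The Stein operator is $\mathcal Aw=\operatorname{div}w-\langle\nabla V,w\rangle$. Throughout, $\beta\le0$ and
$$b=-\beta,\qquad p=1+b,\qquad\theta=b/p.$$

The first assumption is always in force.

**Assumption 1.** $V$ and $k$ are smooth, $\|\nabla^2V\|_{op}\le L$, $\|k(x,\cdot)\|_{\mathcal H_0}\le B$, and $\sum_i\|\partial_{x_i}k(x,\cdot)\|_{\mathcal H_0}^2\le B^2$.

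### 2.2 Background on β-SVGD

Put $\xi(y)=\nabla_yk(\cdot,y)-k(\cdot,y)\nabla V(y)\in\mathcal H$. The SVGD velocity and the Stein Fisher information are
$$v_\rho=\int\xi\,d\rho,\qquad I_{Stein}(\rho\mid\pi)=\|v_\rho\|_{\mathcal H}^2=\int\mathcal Av_\rho\,d\rho.\tag{2}$$
In terms of $u_t=\rho_t/\pi$, the $\beta$-SVGD flow is
$$\pi\,\partial_tu+\operatorname{div}\big(\pi\,m(u)\,v_t\big)=0,\qquad m(u)=u\,(u^b\wedge M),\tag{3}$$
with $v_t=v_{\rho_t}$. Here $M\in[1,\infty]$ caps the weight. Sun & Richtárik take $M=\infty$ in their continuous-time analysis and $M<\infty$ in their algorithm and its population limit. The case $\beta=0$ is SVGD.

### 2.3 Entropy solutions

For $\beta<0$ the flux in (3) is nonlinear in $u$, so characteristics can cross. We use the standard notion of solution, which includes classical solutions.

**Definition 1.** Given a field $v$, a locally bounded $u\ge0$ in $C([0,T];L^1_{loc})$ is an *entropy solution* of (3) if, for every convex $f\in C^{1,1}$,
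$$\pi\,\partial_tf(u)+\operatorname{div}(\pi\psi(u)v)+\pi\chi(u)\,\mathcal Av\le0,\qquad\psi(u)=\int_0^uf'm',\quad\chi(u)=\int_0^uf''m,\tag{4}$$
in the sense of distributions. It is a *$\beta$-SVGD flow* if, in addition, the $\rho_t=u_t\pi$ are probability measures with bounded second moments, $\int_0^T\!\int m(u)\,d\pi\,dt<\infty$, and $v_t=v_{\rho_t}$.

**Proposition 1 (Existence).** *If $M<\infty$, $\rho_0$ has a second moment, and $u_0\in L^\infty_{loc}\cap BV_{loc}$, then a $\beta$-SVGD flow exists for all time.*

Our estimates hold for every such flow, so we do not need uniqueness.

**Lemma 1 (Truncated dissipation).** *For $\sigma\in[0,1]$, define $f_\sigma$ by $f_\sigma''(r)=\mathbf 1_{r>\sigma}/m(r)$ and $f_\sigma(1)=f_\sigma'(1)=0$. Every $\beta$-SVGD flow satisfies*
$$\int f_\sigma(u_T)\,d\pi+\int_0^T\!\!\int(u_t-\sigma)_+\,\mathcal Av_t\,d\pi\,dt\le F_\sigma:=\int f_\sigma(u_0)\,d\pi.\tag{5}$$
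*If $b>0$ and $u_0^b\le M$, then $F_\sigma\le\frac1b+\int_\sigma^1r^{-b}dr$.*

Taking $\sigma=0$ shows that (1) survives both shocks and the cap, provided $u_0^b\le M$. All proofs are in Appendix B.

## 3 The β-SVGD flow with a constant kernel

Sections 3 and 4 use the following assumption.

**Assumption 2.** $V(x)=V_1(x_1)+V_2(x_2,\dots,x_d)$, $\nabla^2V\succeq\alpha I$ with $\alpha>0$, and $V_1'(0)=0$. We write $\pi=\pi_1\otimes\pi_2$.

In this section $d=1$ and $k\equiv1$, so $v_\rho$ is the number $-\int V_1'\,d\rho$. Call a probability density $\mu$ on $\mathbb R$ *admissible* if it has compact support and bounded variation, and $\int V_1'\,d\mu<0$.

Let $\mu^s=\bar u^s\pi_1$ be the entropy solution of (3) with the field $v\equiv1$, started from $\mu$. Testing (3) against $V_1'$ gives
$$\gamma(s):=-\int V_1'\,d\mu^s,\qquad\gamma'(s)=-\int V_1''\,m(\bar u^s)\,d\pi_1<0.\tag{6}$$
The *constant-kernel flow* is the time change
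$$\mu_t=\mu^{s(t)},\qquad\dot s=\gamma(s),\quad s(0)=0.\tag{7}$$

### 3.1 The stalled law

**Definition 2.** Let $\beta<0$, and let $G$ be the distribution function of the tempered density $\pi_1^\theta/Z$, where $Z=\int\pi_1^\theta$. For $a\in\mathbb R$, define $\nu_a$ by
$$\nu_a((-\infty,x])=\min\Big\{1,\big(G(x)/G(a)\big)^{1/\theta}\Big\}.$$
The *stalled law* is $\nu_*=\nu_{a_*}$, where $a_*$ solves $\int V_1'\,d\nu_{a_*}=0$. The *missed mass* is $\Delta=\pi_1((a_*,\infty))>0$.

**Lemma 2.** *The function $J(a)=-\int V_1'\,d\nu_a$ has a unique zero $a_*$, and $a_*>0$, $J'(a_*)<0$. As $\beta\to-\infty$, $\nu_*\to\pi_1$ in total variation. As $\beta\uparrow0$, $\nu_*\to\delta_0$ weakly.*

So $\nu_*$ interpolates between the mode of the target and the target itself.

For $\pi_1=\mathcal N(0,1)$ and $\beta=-1/2$, it is the law of the largest of three independent $\mathcal N(0,3)$ variables, conditioned to be at most $a_*$. Here $a_*=\sqrt3\,y$, where $\int_{-\infty}^yt\,\varphi(t)\Phi(t)^2dt=0$ and $\varphi,\Phi$ are the standard normal density and distribution function. Numerically, $a_*\approx0.76$ and $\Delta\approx0.22$.

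### 3.2 Convergence from a distant start

**Theorem 1.** *Let $\beta<0$. There are $\eta_0,C>0$, depending only on $\beta$ and $V_1$, with the following property. Let $\mu$ be admissible and supported in $(-\infty,-D]$, where $\eta:=G(-D)\le\eta_0$. Then there is a finite $M_0\ge\sup(\mu/\pi_1)^b$ such that the constant-kernel flow is the same for all $M\in[M_0,\infty]$. For all $t\ge0$ it satisfies*
$$\mathrm{TV}(\mu_t,\nu_*)\le C\big(\sqrt\eta+e^{-\alpha t}\big),\qquad\operatorname{supp}\mu_t\subset(-\infty,\,a_*+C\sqrt\eta\,].$$

The mechanism is as follows. Mass at the rear has a larger ratio $\rho/\pi$, so it catches up with the front. This creates a shock and erases the shape of $\mu$. The shock advances until the mean of $V_1'$ vanishes, and then everything stops. Forgetting the initial shape helps when that shape is bad, but the flow forgets a correct shape too.

## 4 The β-SVGD flow in high dimension

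Now let
$$k(x,y)=e^{-\|x-y\|^2/h},\qquad h\ge d,\qquad\bar\kappa=\iint k\,d\pi\,d\pi\in[e^{-2/\alpha},1].\tag{8}$$
Sun & Richtárik use $h=d$. For this kernel, $I_{Stein}$ vanishes only at $\pi$. Nevertheless, the flow stays near the constant-kernel flow for a long time.

**Theorem 2 (Main result).** *Let $\beta\in(-1,0]$ and $M<\infty$, and let $\mu$ be admissible. Every $\beta$-SVGD flow with kernel (8) and $\rho_0=\mu\otimes\pi_2$ satisfies*
$$\mathrm{TV}\big(\rho_t,\ \mu_{\bar\kappa t}\otimes\pi_2\big)\le C\left(\frac{M^5(1+t)}h\right)^{1/4},\qquad t\ge0.$$
*The constant depends only on $\alpha,L,\beta,V_1,\mu$ and $M$. In particular, it does not depend on $d$, $h$ or $V_2$. If $\mu$ is as in Theorem 1, one constant works for all $M\in[M_0,\infty)$.*

**Corollary 1 (Separation).** *Fix $\beta\in(-1,0)$, $\varepsilon>0$, and $\alpha,L,V_1$. There are an admissible $\mu$ and constants $M_0,t_0,C_0$, independent of $d$ and $V_2$, with the following property. Let $M\in[M_0,\infty)$, suppose that $T_d:=d/(C_0M^5)\ge1$, and start from $\rho_0=\mu\otimes\pi_2$ with kernel (8).*

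1. *SVGD satisfies $\mathrm{TV}(\rho_t,\pi)\le\varepsilon$ for $t_0\le t\le T_d$.*
2. *$\beta$-SVGD satisfies (1) for all $T$, and yet*
$$\mathrm{TV}(\rho_t,\pi)\ge\Delta-\varepsilon\quad(0\le t\le T_d),\qquad\mathrm{TV}(\rho_t,\nu_*\otimes\pi_2)\le\varepsilon\quad(t_0\le t\le T_d).$$

*Part 2 holds for every admissible $\mu$ supported far enough to the left, with $M_0$ and $C_0$ depending on $\mu$.*

The $\mu$ in part 1 is a truncated and translated copy of $\pi_1$. Thus, for the standard Gaussian and any large fixed cap, $(-1/2)$-SVGD stays at total variation distance at least about $0.22$ for a time proportional to $d$. SVGD solves the same problem in a time independent of $d$.

**Remark 1.** The limiting flow in Corollary 1 never reaches the cap, so the cap does not create the bias. The cap may also grow with the dimension: $M=d^{o(1)}$ still gives $T_d=d^{1-o(1)}$.

## 5 Exponents β ≤ −1

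By Lemma 2, a very negative $\beta$ makes the bias of the stalled law small. However, (1) blows up at $\beta=-1$. For $\beta\le-1$, the bound of Sun & Richtárik involves a Rényi divergence of $\pi$ from $\rho_0$, which is infinite when $\rho_0$ has compact support. This dependence can be removed. The next theorem uses only Assumption 1.

**Theorem 3.** *Let $b=-\beta\ge1$, $K^2=B^2(1+L)$ and $K^2T\ge1$. Every $\beta$-SVGD flow with $u_0^b\le M\le\infty$ satisfies*
$$\frac1T\int_0^TI_{Stein}(\rho_t\mid\pi)\,dt\le\begin{cases}\big(3+\log(K^2T)\big)/T,&b=1,\\[1mm]\big(\frac2{b-1}+\frac14\big)K^2\,(K^2T)^{-2/(1+b)},&b>1.\end{cases}$$
*Conversely, let $\pi=\mathcal N(0,1)$. There are a kernel satisfying Assumption 1 and a constant $c_b>0$ such that, for every large $T$, some smooth uncapped flow has $\min_{t\le T}I_{Stein}(\rho_t\mid\pi)\ge c_bT^{-2/(1+b)}$.*

## 6 Conclusion

From a distant start, importance weights replace the initial law by an explicit truncated law. In high dimension, the Gaussian kernel needs time at least of order $d$ to correct it. A more negative exponent reduces the bias of this law and keeps an initialization-free guarantee, with a smaller power of $T$.

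These results concern continuous time, infinitely many particles and exact density ratios. Theorem 2 needs a finite cap and a starting distance that is fixed as $d$ grows. It does not cover the uncapped Gaussian-kernel flow, or displacements of order $\sqrt d$ such as those in the experiments of Sun & Richtárik.

## References

- J. Ba et al. Understanding the variance collapse of SVGD in high dimensions. ICLR, 2022.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- K. Balasubramanian, S. Banerjee, A. Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.
- S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. ICLR, 2025.
- F. Bouchut, B. Perthame. Kružkov's estimates for scalar conservation laws revisited. *Trans. AMS* 350, 1998.
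- J. A. Carrillo, M. Di Francesco, G. Toscani. Condensation phenomena in nonlinear drift equations. 2016. arXiv:1307.2275.
- J. A. Carrillo, D. Gómez-Castro, J. L. Vázquez. Vortex formation for a non-local interaction model with Newtonian repulsion and superlinear mobility. 2022. arXiv:2007.01185.
- J. A. Carrillo, J. Skrzeczkowski, J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. Preprint, 2024.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.
- A. Chodron de Courcel, C. Elbar. On a repulsion model with Coulomb interaction and nonlinear mobility. arXiv:2510.16894, 2025.
- R. M. Colombo, M. Mercier, M. D. Rosini. Stability and total variation estimates on general scalar balance laws. 2009. arXiv:0810.2462.
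- J. Gorham, L. Mackey. Measuring sample quality with kernels. ICML, 2017.
- A. Korba, A. Salim, M. Arbel, G. Luise, A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. NeurIPS, 2020.
- S. N. Kružkov. First order quasilinear equations in several independent variables. *Mat. Sb.* 81, 1970.
- P. D. Lax. Hyperbolic systems of conservation laws II. *Comm. Pure Appl. Math.* 10, 1957.
- Q. Liu. Stein variational gradient descent as gradient flow. NeurIPS, 2017.
- Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.
- Q. Liu, D. Wang. Stein variational gradient descent as moment matching. NeurIPS, 2018.
- T.-P. Liu, M. Pierre. Source-solutions and asymptotic behavior in conservation laws. *J. Differential Equations* 51, 1984.
- J. Lu, Y. Lu, J. Nolen. Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.* 51, 2019.
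- A. Salim, L. Sun, P. Richtárik. A convergence theory for SVGD in the population limit under Talagrand's inequality T1. ICML, 2022.
- L. Sun, P. Richtárik. Improved Stein variational gradient descent with importance weights. arXiv:2210.00462, 2022.
- A. I. Vol'pert. The spaces BV and quasilinear equations. *Mat. Sb.* 73, 1967.
- J. Zhuo et al. Message passing Stein variational gradient descent. ICML, 2018.

## A Calculus

**Kernel bounds.** The reproducing property gives $\|v(x)\|\le B\|v\|_{\mathcal H}$ and $\|\nabla v(x)\|_F\le B\|v\|_{\mathcal H}$. For the kernel (8), the derivative of $k(x,\cdot)$ in any unit direction has $\mathcal H_0$-norm $\sqrt{2/h}$. Hence $\|\nabla v_j(x)\|\le\sqrt{2/h}\,\|v_j\|_{\mathcal H_0}$ for each component, and
$$\|v(x)\|\le\|v\|_{\mathcal H},\qquad\|\nabla v(x)\|_F\le\sqrt{2/h}\,\|v\|_{\mathcal H}.\tag{9}$$

**The Stein operator.** We have $\partial_i\mathcal Aw=\mathcal A\partial_iw-(\nabla^2V\,w)_i$. For smooth compactly supported $w$, two integrations by parts therefore give
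$$\int(\mathcal Aw)^2d\pi=\int\big[\operatorname{tr}((\nabla w)^2)+\langle w,\nabla^2V\,w\rangle\big]d\pi.$$
By a cutoff and Fatou's lemma, every smooth bounded $w$ with bounded gradient satisfies
$$\int(\mathcal Aw)^2d\pi\le\int\big(\|\nabla w\|_F^2+L\|w\|^2\big)d\pi,\qquad\int\mathcal Aw\,d\pi=0.\tag{10}$$

**Concentration.** Under Assumption 2, $\pi$ satisfies the Poincaré inequality $\operatorname{Var}_\pi g\le\alpha^{-1}\int\|\nabla g\|^2d\pi$ and Talagrand's inequality $W_2^2(\rho,\pi)\le2D_{\rm KL}(\rho\mid\pi)/\alpha$ (Bakry et al., 2014). Let $g:\mathbb R^d\to\mathbb R^n$ satisfy $\|\nabla g\|_F\le\ell$. An optimal coupling of $\rho$ and $\pi$ gives
$$\Big\|g-\int g\,d\pi\Big\|_{L^2(\rho)}\le\frac\ell{\sqrt\alpha}\Big(1+\sqrt{2D_{\rm KL}(\rho\mid\pi)}\Big).\tag{11}$$
Also $\iint\|x-y\|^2d\pi\,d\pi\le2d/\alpha$, so Jensen's inequality gives the lower bound on $\bar\kappa$ in (8).

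**Conservation laws with a given field.** We use the following classical result (Kružkov, 1970; Colombo et al., 2009, Theorems 2.3, 2.5 and 2.6).

> **(K)** Let $M<\infty$, $v\in C([0,T];\mathcal H)$ and $0\le u_0\in L^\infty_{loc}\cap BV_{loc}$. Then (3) has a unique entropy solution. It is locally bounded and locally of bounded variation, uniformly on $[0,T]$. It propagates with speed at most $\operatorname{Lip}(m)\sup\|v\|$, and $u_t\in L^1_{loc}$ depends continuously on $v$.

The cited theorems are stated for smooth, globally bounded coefficients. For the flux $m(u)v$, their estimates involve $m$ only through its Lipschitz norm on the range of $u$. Mollification and a cutoff outside the domain of dependence therefore give (K).

We also need a weighted stability estimate with no dimensional constant. It is Kružkov's argument with an error term, as in Bouchut & Perthame (1998).

**Lemma 3.** *In the setting of (K), let $u$ and $\bar u$ be the solutions for the fields $v$ and $\bar v$, with the same initial datum in $L^1(\pi)$. Put $w=v-\bar v$. Then*
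$$\|u_t-\bar u_t\|_{L^1(\pi)}\le\mathcal E([0,t]\times\mathbb R^d),\qquad\mathcal E:=\pi\,m(\bar u)\,|\mathcal Aw|+\pi\,\|w\|\,|\nabla m(\bar u)|,$$
*where $|\nabla m(\bar u)|$ is the total variation measure of the spatial gradient.*

*Proof.* Since $m$ is increasing, (4) is equivalent to the family of inequalities
$$\pi\,\partial_t|u-\ell|+\operatorname{div}\big(\pi|m(u)-m(\ell)|v\big)+\pi\operatorname{sgn}(u-\ell)\,m(\ell)\,\mathcal Av\le0$$
for constants $\ell$. In the inequality for $\bar u$, replace $\bar v$ by $v$. This adds
$$\pi\big\langle w,\nabla|m(\bar u)-m(\ell)|\big\rangle+\pi\operatorname{sgn}(\bar u-\ell)\,m(\bar u)\,\mathcal Aw\ \le\ \mathcal E$$
to the left side. So $u$ and $\bar u$ satisfy the inequalities for the same field $v$, with right sides $0$ and $\mathcal E$. Because $\mathcal E$ does not depend on $\ell$, doubling of variables gives
$$\pi\,\partial_t|u-\bar u|+\operatorname{div}\big(\pi|m(u)-m(\bar u)|v\big)\le\mathcal E.$$
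The flux is integrable, so we can integrate over $[0,t]\times\mathbb R^d$. ∎

## B Missing Proofs

### Proof of Proposition 1

Write $\langle y\rangle=(1+\|y\|^2)^{1/2}$. The map $\xi$ is continuous, and $\|\xi(y)\|_{\mathcal H}\le C_1\langle y\rangle$ for some $C_1$. Put $R=C_1\int\langle y\rangle\,d\rho_0$. Let $\mathcal C$ be the closed convex set of $v\in C([0,1];\mathcal H)$ with $\|v_t\|_{\mathcal H}\le Re^{C_1MBt}$.

For $v\in\mathcal C$, let $\rho_t=u_t\pi$ be given by (K). It solves a continuity equation with velocity bounded by $MB\|v_t\|_{\mathcal H}$. So its mass is conserved, and
$$\|v_{\rho_t}\|_{\mathcal H}\le C_1\int\langle y\rangle\,d\rho_t\le R+C_1MB\int_0^t\|v_r\|_{\mathcal H}\,dr\le Re^{C_1MBt}.$$
For the same reason, the curves $\rho_t$ have uniformly bounded second moments and are uniformly Lipschitz in $W_1$. They therefore lie in a $W_1$-compact set, on which $\rho\mapsto v_\rho$ is uniformly continuous.

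By the Arzelà-Ascoli theorem, $v\mapsto(v_{\rho_t})_t$ maps $\mathcal C$ into a compact subset of $\mathcal C$. This map is continuous by (K). Schauder's theorem gives a fixed point, and we repeat the construction on $[1,2],[2,3],\dots$ ∎

### Proof of Lemma 1

Apply (4) to the function $f$ with $f''=\mathbf 1_{(\sigma\vee1/n,\,n)}/m$ and $f(1)=f'(1)=0$. Then $|\psi|\le C_nm$ and $\chi(u)=(u\wedge n-\sigma\vee\frac1n)_+\le u$. Since $|\mathcal Av_t(x)|\le C\langle x\rangle$, all terms are integrable, and we may integrate over $[0,T]\times\mathbb R^d$. As $n\to\infty$ we have $f\uparrow f_\sigma$, so monotone and dominated convergence give (5).

For $r\le1$, we have $f_\sigma(r)\le f_\sigma(0)=\int_\sigma^1y^{-b}dy$. For $1\le r\le M^{1/b}$, we have $f_\sigma'(r)\le\int_1^\infty y^{-1-b}dy=1/b$. Hence $f_\sigma(u_0)\le f_\sigma(0)+u_0/b$, and integration bounds $F_\sigma$. ∎

### Proof of Lemma 2

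The laws $\nu_a$ increase strictly in stochastic order, and $V_1'$ is strictly increasing. So $J$ is strictly decreasing. Also $J(0)>0$.

As $a\to\infty$, $J(a)$ tends to minus the mean of $V_1'$ under the distribution function $G^{1/\theta}$. This limit is negative, because $G^{1/\theta}<G$ and $\int V_1'\,dG=0$. Thus $J$ has a unique zero $a_*>0$. Differentiating $J(a)=-G(a)^{-1/\theta}\int_{-\infty}^aV_1'\,d(G^{1/\theta})$ gives
$$J'(a_*)=-\frac{V_1'(a_*)\,G'(a_*)}{\theta\,G(a_*)}<0.$$

Let $\theta\to1$. For fixed $a$, dominated convergence gives $J(a)\to\pi_1(a)/\pi_1((-\infty,a])>0$. Hence $a_*\to\infty$. The density of $\nu_*$ then tends pointwise to $\pi_1$, and Scheffé's lemma applies.

Let $\theta\to0$. The function $G$ is log-concave, and $1/G'(a)=O(\theta^{-1/2})$ locally uniformly in $a$. Therefore
$$\int(a-x)\,d\nu_a(x)=\int_0^\infty\Big(\frac{G(a-r)}{G(a)}\Big)^{1/\theta}dr\le\frac{\theta\,G(a)}{G'(a)}=O(\sqrt\theta).$$
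So $J(a)\to-V_1'(a)$, which gives $a_*\to0$ and $\nu_*\to\delta_0$. ∎

### Proof of Theorem 1

Constants depend only on $\beta$ and $V_1$. Put $g=G(a_*)$ and assume $\eta\le\frac14\min\{g,1-g\}$.

**Step 1: a Burgers equation.** Take $M=\infty$. Set $z=G(x)$ and $\mu^s(x)=G'(x)\,q(s,z)$. Since $p(1-\theta)=1$, we have $\pi_1(\bar u^s)^p=Z^{-p}q^p$. Thus (3) with $v\equiv1$ becomes
$$\partial_sq+Z^{-p}\,\partial_z(q^p)=0.\tag{12}$$
The datum $q_0$ has mass one, bounded variation, and support in $[z_0,\eta]$ for some $z_0>0$.

Let $q$ be the entropy solution of (12) on the whole line. It is nonnegative, and its supremum and variation do not increase. By the Lax formula, $Q(s,z)=\int_{-\infty}^zq(s,\cdot)$ is given by
$$Q(s,z)=\min_{y\le z}\Big\{Q(0,y)+\Big(\frac{z-y}{S(s)}\Big)^{1/\theta}\Big\},\qquad S(s)=\frac{(ps)^{1/p}}{\theta^\theta Z}.\tag{13}$$
It follows that $Q=0$ for $z\le z_0$ and $Q=1$ for $z\ge S(s)+\eta$.

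Define $\bar s$ by $S(\bar s)+\eta=(1+g)/2$. For $s\le\bar s$, the support of $q$ stays in a compact subset of $(0,1)$. Changing variables back gives a bounded, compactly supported weak solution $\bar u^s$ of bounded variation.

For such solutions and a strictly convex flux, the entropy condition says exactly that every jump is downward from left to right (Vol'pert, 1967). The change of variables preserves this property, so $\bar u^s$ is an entropy solution. On $[0,\bar s]$ it is also the solution for every cap
$$M\ge M_0:=1\vee\sup_{s\le\bar s}\|\bar u^s\|_\infty^b.$$

**Step 2: domination by $\nu_a$.** For $z>z_0$, any minimizer $y$ in (13) lies in $[z_0,z]$. At points where $Q(s,\cdot)$ is differentiable, we get
$$q(s,z)=\theta^{-1}S^{-1/\theta}(z-y)^{1/b}\le\theta^{-1}S^{-1/\theta}z^{1/b}.$$
In the variable $z$, the density of $\nu_a$ is $\theta^{-1}G(a)^{-1/\theta}z^{1/b}$ on $(0,G(a))$. With $a(s)=G^{-1}(S(s)+\eta)$, we conclude that
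$$\mu^s\le\big(1+\eta/S(s)\big)^{1/\theta}\,\nu_{a(s)}.\tag{14}$$

Suppose that $G(a(s))\in[g/2,(1+g)/2]$. Then $S(s)\ge g/4$, so the ratio $r=d\mu^s/d\nu_{a(s)}$ is at most $1+C\eta$. Since $r$ has mean one, both $\int(r-1)_+\,d\nu_{a(s)}$ and $\int(r-1)^2d\nu_{a(s)}$ are at most $C\eta$. With the Cauchy-Schwarz inequality, this gives
$$\mathrm{TV}(\mu^s,\nu_{a(s)})\le C\eta,\qquad|\gamma(s)-J(a(s))|\le C\sqrt\eta.\tag{15}$$

**Step 3: the stopping point.** Since $J'(a_*)<0$, (15) shows that for small $\eta_0$ the function $\gamma$ has a zero $s_*<\bar s$ with $|a(s_*)-a_*|\le C\sqrt\eta$.

By (6) and Jensen's inequality, $\gamma'\le-\alpha\int(\bar u^s)^pd\pi_1\le-\alpha$. So the solution of (7) increases to $s_*$, and $s(t)\ge s_*(1-e^{-\alpha t})$. The support bound now follows from (14).

Since $S(s_*)\le1$, we also have $0\le S(s_*)-S(s(t))\le e^{-\alpha t}$. Hence
$$|G(a(s(t)))-g|\le C\sqrt\eta+e^{-\alpha t}.$$
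If the right side exceeds $\frac12\min\{g,1-g\}$, the total variation bound is trivial after enlarging $C$. Otherwise (15) applies at $s(t)$. We finish with the identity $\mathrm{TV}(\nu_a,\nu_{a'})=1-(G(a)/G(a'))^{1/\theta}$ for $a\le a'$. ∎

### Proof of Theorem 2

Since $b<1$ and $M\ge1$, we have $u-\frac14\le u\,(u\wedge1)\le m(u)\le Mu$. So $\int m(u)\,d\pi\ge\frac34$ whenever $\int u\,d\pi=1$. In particular $\gamma'\le-\frac34\alpha$, the function $\gamma$ has a zero $s_*$, and $s(t)\le s_*$.

Fix $\bar s>s_*$. For $s\le\bar s$, the functions $m(\bar u^s)$ have uniformly bounded support, supremum and variation. Below, constants depend only on these bounds and on $\alpha,L,V_1,F_0$ and $\bar s-s_*$. Note that $F_0=\int f_0(\mu/\pi_1)\,d\pi_1$ is finite and independent of $d$. In the setting of Theorem 1 we use the $\bar s$ from its proof, and then none of these quantities depends on $M\ge M_0$.

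Fix $T\ge0$ and put
$$\omega=h^{-1/2},\qquad\delta=M^{3/2}\omega\sqrt{1+T},\qquad\lambda=\tfrac34\alpha e^{-2/\alpha}.$$
We must bound the distance at time $T$ by $C\sqrt{M\delta}$. We may therefore assume that $M\delta$ is smaller than a suitable constant.

**Step 1: the velocity is almost constant in space.** Since $f_0''(r)\ge1/(Mr)$, Lemma 1 with $\sigma=0$ gives
$$D_{\rm KL}(\rho_t\mid\pi)\le MF_0,\qquad\int_0^T\|v_t\|_{\mathcal H}\,dt\le\sqrt{F_0T}.\tag{16}$$
Let $c(t)=\int v_t\,d\pi\in\mathbb R^d$ and $\kappa(y)=\int k(x,y)\,d\pi(x)$. Then $\|\nabla\kappa\|\le\omega$ and $\|\nabla^2\kappa\|_{op}\le2\omega^2$. By (9), (11) and (16), for every unit vector $n$,
$$\|v_t-c\|_{L^2(\rho_t)}\le C\sqrt M\,\omega\|v_t\|_{\mathcal H},\quad\|\kappa-\bar\kappa\|_{L^2(\rho_t)}\le C\sqrt M\,\omega,\quad\|\langle n,\nabla V\rangle\|_{L^2(\rho_t)}\le C\sqrt M.\tag{17}$$

**Step 2: the mean velocity points along $e_1$.** By (2), $c=\int(\nabla\kappa-\kappa\nabla V)\,d\rho_t$. Pairing with unit vectors and using (17), we get
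$$\Big\|c+\bar\kappa\int\nabla V\,d\rho_t\Big\|\le CM\omega.\tag{18}$$
Testing (3) against $\nabla\kappa-\kappa\nabla V$ gives
$$\dot c=\int\big[\nabla^2\kappa\,v_t-\langle\nabla\kappa,v_t\rangle\nabla V-\kappa\,\nabla^2V\,v_t\big]\,m(u_t)\,d\pi.$$
Write $\kappa v_t=\bar\kappa c+\bar\kappa(v_t-c)+(\kappa-\bar\kappa)v_t$. Pair again with unit vectors, and use (9), (17) and $m(u_t)\pi\le M\rho_t$. This yields
$$\dot c=-\Lambda_tc+r_t,\qquad\Lambda_t=\bar\kappa\int\nabla^2V\,m(u_t)\,d\pi\succeq\lambda I,\qquad\|r_t\|\le CM^{3/2}\omega\|v_t\|_{\mathcal H}.$$

Let $c^\flat=c-(c_1)_+e_1$, so that $\|c^\flat\|$ is the distance from $c$ to the half-line $\mathbb R_+e_1$. By Assumption 2, $e_1$ is an eigenvector of $\Lambda_t$. Hence $\langle c^\flat,\Lambda_tc\rangle=\langle c^\flat,\Lambda_tc^\flat\rangle$, and
$$\tfrac12\tfrac d{dt}\|c^\flat\|^2=\langle c^\flat,\dot c\rangle\le-\lambda\|c^\flat\|^2+\|r_t\|\,\|c^\flat\|.$$
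At time zero, $-\int\nabla V\,d\rho_0=\gamma(0)e_1$ with $\gamma(0)>0$. So (18) gives $\|c^\flat(0)\|\le CM\omega$. With (16), we obtain
$$\int_0^T\|c^\flat\|\,dt\le\frac1\lambda\Big(\|c^\flat(0)\|+\int_0^T\|r_t\|\,dt\Big)\le C\delta.\tag{19}$$

**Step 3: comparison with a one-dimensional solution.** Let $\tau(t)=\int_0^t(c_1)_+$, and let $T'$ be the largest time in $[0,T]$ with $\tau(T')\le\bar s$. On $[0,T']$, the function $\bar u^{\tau(t)}(x_1)$ is the entropy solution of (3) on $\mathbb R^d$ for the field $\bar v_t=(c_1)_+e_1$. Its initial datum is $u_0$.

We apply Lemma 3 with $w=(v_t-c)+c^\flat$. Put $E_t=\omega\|v_t\|_{\mathcal H}+\|c^\flat\|$. By (9), the Poincaré inequality and (10),
$$\sup_x\|\nabla w\|_F+\|w\|_{L^2(\pi)}+\|\mathcal Aw\|_{L^2(\pi)}\le CE_t.$$
For $x_1$ in the support of $\bar u^{\tau(t)}$, we also have
$$\int\|w(x_1,\cdot)\|\,d\pi_2\le\|w\|_{L^1(\pi)}+\sup_x\|\nabla w\|_F\int|x_1-y_1|\,d\pi_1(y_1)\le CE_t.$$
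The first bound controls the first term of $\mathcal E$. The second controls the second term, because $m(\bar u^{\tau(t)})$ depends only on $x_1$ and has bounded variation in $x_1$. By (16) and (19),
$$\|\rho_t-\mu^{\tau(t)}\otimes\pi_2\|_{L^1}\le C\int_0^TE_r\,dr\le C\delta,\qquad t\le T'.\tag{20}$$

**Step 4: comparison of the two time changes.** By the Cauchy-Schwarz inequality, (17) and (20), we have $|\int V_1'\,d\rho_t+\gamma(\tau(t))|\le C\sqrt{M\delta}$. Together with (18), this gives
$$|c_1-\bar\kappa\gamma(\tau)|\le C_2\sqrt{M\delta}\qquad\text{on }[0,T'].$$
Let $\tilde s(t)=s(\bar\kappa t)$, so that $\dot{\tilde s}=\bar\kappa\gamma(\tilde s)\ge0$. Put $\zeta=C_2\sqrt{M\delta}/\lambda$. The function $\bar\kappa\gamma$ has slope at most $-\lambda$, which has two consequences.

- If $\tau-\tilde s\ge\zeta$, then $c_1\le\dot{\tilde s}$, and so $\dot\tau=(c_1)_+\le\dot{\tilde s}$.
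- If $\tau-\tilde s\le-\zeta$, then $\dot\tau\ge c_1\ge\dot{\tilde s}$.

Both functions start at zero, so $|\tau-\tilde s|\le\zeta$ on $[0,T']$. For small $M\delta$ we get $\tau(T')\le s_*+\zeta<\bar s$, and therefore $T'=T$.

Finally, $s\mapsto\mu^s$ is Lipschitz in $L^1$ on $[0,\bar s]$, because its flux $\pi_1m(\bar u^s)$ has bounded variation. Combining this with (20),
$$\|\rho_T-\mu^{\tilde s(T)}\otimes\pi_2\|_{L^1}\le C(\delta+\zeta)\le C\sqrt{M\delta}=C\big(M^5(1+T)/h\big)^{1/4}.\qquad∎$$

### Proof of Corollary 1

For $t\le T_d$, the bound in Theorem 2 is at most $C(2/C_0)^{1/4}$. This is below $\varepsilon/2$ when $C_0$ is large. For SVGD the cap plays no role, and we apply the theorem with $M=1$. Since $\bar\kappa\ge e^{-2/\alpha}$, it suffices to prove the total variation claims for the constant-kernel flows, with $\varepsilon/2$ in place of $\varepsilon$.

For part 2, let $\mu$ be supported in $(-\infty,-D]$. By Theorem 1, $\mathrm{TV}(\mu_t,\nu_*)\le\varepsilon/2$ when $D$ and $t$ are large. For large $D$, the support bound gives
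$$\mathrm{TV}(\mu_t,\pi_1)\ge\pi_1\big((a_*+C\sqrt\eta,\infty)\big)\ge\Delta-\varepsilon/2\qquad\text{for all }t.$$
Lemma 1 gives (1), because $u_0^b\le M_0$.

For part 1, let $X$ have the law $\pi_1$ conditioned on $[-D,D]$, and let $\mu$ be the law of $X-2D$. This $\mu$ is admissible and supported in $(-\infty,-D]$. For $\beta=0$, the measure $\mu^s$ is the law of $X-2D+s$. Hence
$$\mathrm{TV}(\mu^s,\pi_1)\le\pi_1(|x|>D)+|s-2D|\int|V_1'|\,d\pi_1.$$
Here $\gamma'\le-\alpha$, so $|s_*-2D|\le|\mathbb E\,V_1'(X)|/\alpha$, which tends to zero as $D\to\infty$. Also $0\le s_*-s(t)\le s_*e^{-\alpha t}$. Choose first $D$ and then $t_0$ large. ∎

### Proof of Theorem 3

**Upper bound.** By (10) and the kernel bounds, $\mathcal Av_t$ has mean zero under $\pi$ and $\|\mathcal Av_t\|_{L^2(\pi)}\le K\|v_t\|_{\mathcal H}$. Using (2),
$$\int(u_t-\sigma)_+\mathcal Av_t\,d\pi=\|v_t\|_{\mathcal H}^2-\int\Big(u_t\wedge\sigma-\frac\sigma2\Big)\mathcal Av_t\,d\pi\ge\|v_t\|_{\mathcal H}^2-\frac{\sigma K}2\|v_t\|_{\mathcal H}\ge\frac12\|v_t\|_{\mathcal H}^2-\frac{\sigma^2K^2}8.$$
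Since $f_\sigma\ge0$, Lemma 1 gives
$$\frac1T\int_0^TI_{Stein}(\rho_t\mid\pi)\,dt\le\frac2T\Big(\frac1b+\int_\sigma^1r^{-b}dr\Big)+\frac{\sigma^2K^2}4.$$
The bracket equals $1+\log(1/\sigma)$ for $b=1$, and it is at most $\sigma^{1-b}/(b-1)$ for $b>1$. Take $\sigma=(K^2T)^{-1/p}$.

**Lower bound.** Let $k(x,y)=\phi(x)\phi(y)$, where $\phi\in C_c^\infty((-1,1))$ is nonnegative and not zero. Then
$$v_\rho=\phi\int\mathcal A\phi\,d\rho,\qquad I_{Stein}(\rho\mid\pi)=\Big(\int\mathcal A\phi\,d\rho\Big)^2.$$
So the equation on $[-1,1]$ is closed, and $u$ does not change outside the support of $\phi$.

Choose a smooth $u_0:[-1,1]\to[\frac14,\frac12]$ with $\int u_0\,\mathcal A\phi\,d\pi>0$. The method of characteristics solves (3) with the fixed field $\phi$ for a short time. A time change as in (7) then gives a smooth solution $u\le1$ of the coupled equation on some interval $[0,t_1]$, with $(\int u_t\,\mathcal A\phi\,d\pi)^2\ge c'>0$.

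For $\sigma\in(0,1)$, the function $\sigma u(\sigma^pt,x)$ solves the same equation on $[-1,1]$, because $m$ is homogeneous of degree $p$ and $v$ is linear in $u$. Extend it outside $[-1,1]$ by a smooth, bounded, positive, time-independent function, so that the total mass is one. The resulting flow has $I_{Stein}\ge c'\sigma^2$ on $[0,t_1\sigma^{-p}]$. Take $\sigma=(t_1/T)^{1/p}$. ∎
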